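# A near-linear depth separation between edge and node embeddings for MAP inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network can store its intermediate state on nodes or on edges. Rohatgi, Marwah, Lipton, Lu, Moitra and Risteski showed that this choice matters for MAP inference. On a graph of size $O(n)$, constant depth and memory suffice with edge embeddings, while node embeddings with depth $T$ and $B$ bits need $TB=\Omega(\sqrt n)$. We strengthen the lower bound to $T=\Omega(n/(B+\log n))$, keeping the graph sparse and the edge model at constant depth, constant memory and linear-time updates. The bound holds for randomized models that only have to label 51% of the vertices correctly. It is optimal for $B\ge\log n$. For smaller $B$ it is optimal in a relaxed model, where nodes have unlimited private storage and only a few must answer. We obtain the same depth separation with permutation-symmetric edge models of logarithmic memory.

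## 1 Introduction

Graph neural networks (GNNs) compute by repeatedly updating local states. In the usual design, a layer replaces the embedding of each node by a function of the embeddings of its neighbors. In an edge-based design, each edge has an embedding and is updated from the edges that touch it. On a sparse graph the two designs store comparable amounts of data, so it is not obvious how far apart their power can be.

Rohatgi et al. (2025) made this question precise by treating layers as rounds of a protocol with bounded memory. Their main theorem concerns maximum a posteriori (MAP) inference in a binary pairwise graphical model with $O(n)$ vertices and edges. An edge protocol solves their instance with $O(1)$ rounds and bits, and a node protocol with $T$ rounds and $B$ bits needs $TB\ge\sqrt n-1$. Their simulation result leaves room for a bound as large as $TB=\Omega(n)$. They attain that order only for a different task, on a graph with $\Theta(n^2)$ edges.

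We determine the exponent for the original task on sparse graphs:

- *The separation is linear, up to a logarithm.* MAP inference can require depth $\Omega(n/(B+\log n))$ with node embeddings, and constant depth with constant-size edge embeddings.
- *The separation is robust.* It survives randomization and errors on almost half of the vertices. A variant holds when the edge model must be permutation-symmetric.

## 2 Overview of results

### 2.1 A near-linear benefit from edge embeddings

Our instances are antiferromagnetic Ising models in which each interaction is either present or absent. A MAP assignment is then a maximum cut of the interactions that are present.

**Theorem (Informal).** *There is a graph with $O(n)$ vertices and edges on which:*

- *a node protocol with $B$ bits needs $\Omega(n/(B+\log n))$ rounds to match a MAP assignment on 51% of the vertices;*
- *an edge protocol with $O(1)$ bits finds an exact MAP assignment in seven rounds.*

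At constant memory, the depth gap rises from $\sqrt n$ to $n/\log n$. For $B\ge\log n$ we get $TB=\Omega(n)$. The formal statement is Theorem 1.

**Symmetric protocols.** For symmetric edge protocols with $O(\log n)$ bits, Rohatgi et al. prove a $\sqrt n$ separation on a counting task. Theorem 7 gives the bound $\Omega(n/(B+\log n))$ in that setting, for MAP inference itself.

### 2.2 Limits on the benefit

**Theorem (Informal).** *On a uniformly sparse graph with $O(n)$ edges, node protocols with $B$ bits simulate constant-round, constant-memory edge protocols in $O(1+n/B)$ rounds, once $B$ exceeds a constant. If nodes have unlimited private storage, then on every constant-diameter graph with $O(n)$ edges, the MAP labels of any $\sqrt n$ specified vertices can be found in $O(1+n/(B+\log n))$ rounds.*

The first statement (Proposition 10) matches our lower bound for all $B\ge\log n$. The second (Theorem 11) matches it for every $B$, in a setting where the lower bound also holds. One gap remains: with bounded storage, all vertices answering and $B=o(\log n)$, we do not decide between $n/\log n$ and $n/B$.

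## 3 Related Works

**Edge embeddings:** The models and the question come from Rohatgi et al. (2025), whose results we cite by their arXiv numbering. So does the idea of collecting the input on the edges of a hub. Their Appendix C uses set disjointness for the dense separation mentioned above. We know of no later improvement of their MAP bound. Barceló et al. (2026) study edge message passing through its power to distinguish graphs, in the tradition of Xu et al. (2019).

**GNNs as distributed algorithms:** Loukas (2020) derives depth–width lower bounds for node-based GNNs from the CONGEST model. Marcoccia (2026) gives a capacity bound for passing a permutation through a few central nodes. Langberg et al. (2019) bound the rounds needed for inference when the factors are distributed over a separate communication network.

**Lower bounds in CONGEST:** Our construction adapts three known ideas.

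- Addressing $n$ input bits through $\log n$ connections is the bit-gadget technique of Abboud et al. (2016) and Censor-Hillel et al. (2017).
- Delaying communication with long paths goes back to Peleg and Rubinovich (2000) and Das Sarma et al. (2012).
- Charging communication to vertices is standard in broadcast models (Drucker et al., 2014).

Bachrach et al. (2019) prove a near-quadratic bound for weighted max-cut on general graphs, and a near-linear bound for independent set at bounded degree. These results do not supply a fast edge protocol, and at bounded degree edge protocols have no asymptotic advantage. The difficulty here is to keep MAP hard for nodes on a graph where edges can collect the entire input in constant time.

## 4 Setup

**Notation.** For a graph $G=(V,E)$, let $N_G(v)$ be the closed neighborhood of $v$ and let $M_G(v)$ be the set of edges at $v$. Put $M_G(\{u,v\})=M_G(u)\cup M_G(v)$. An input is a map $I:E\to\Phi$ into a finite alphabet. Logarithms are binary, and running times refer to a RAM with $O(\log n)$-bit words. The graph is fixed, and protocols may depend on it.

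**Protocols.** The next two definitions are those of Rohatgi et al. In both, states lie in $\{0,1\}^B$, they start at $P_0\equiv0$, and there are $T\ge1$ rounds.

**Definition 1 (Node protocol).** In round $t$, vertex $v$ computes
$$P_t(v)=f_{t,v}\big((P_{t-1}(u))_{u\in N_G(v)},\,(I(e))_{e\in M_G(v)}\big).$$
Its output is the first bit of $P_T(v)$.

**Definition 2 (Edge protocol).** In round $t$, edge $e$ computes
$$P_t(e)=f_{t,e}\big((P_{t-1}(e'))_{e'\in M_G(e)},\,I(e)\big).$$
Vertex $v$ outputs a bit $\tilde f_v((P_T(e))_{e\in M_G(v)})$.

Write $S_v$ for the multiset of current states on $M_G(v)$. The protocol is *symmetric* if two conditions hold. In each round, all edges $e=\{u,v\}$ apply one common function to $I(e)$, $P_{t-1}(e)$ and the unordered pair of $S_u$ and $S_v$. At the end, all vertices $v$ apply one common function to $S_v$.

Our lower bounds apply to a more powerful kind of node protocol.

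**Definition 3 (Broadcast protocol).** A broadcast protocol is as in Definition 1, except that $f_{t,v}$ may read $P_s(u)$ for every $s<t$ and $u\in N_G(v)$. A *randomized* protocol is a distribution over protocols with the same $T$ and $B$.

Thus a vertex of a broadcast protocol shows $B$ bits per round and remembers everything it has seen.

**Definition 4 (MAP inference).** Let $\Phi$ be a finite set of functions $\{0,1\}^2\to\mathbb R$. The *energy* of $x\in\{0,1\}^V$ is $\sum_{\{u,v\}\in E}I(\{u,v\})(x_u,x_v)$. A *MAP assignment* is an assignment of minimum energy. A *MAP evaluator* is a function that sends every input to one of its MAP assignments.

Our separations use the two-element class
$$\Phi_{\rm cut}=\{\,0,\ \mathbf 1[x_u=x_v]\,\}.$$
An edge with the nonzero potential is called *active*.

**Remark 1 (Loops).** Rohatgi et al. place a loop at every vertex. Both potentials in $\Phi_{\rm cut}$ are constant on a loop, so loops have no effect on MAP assignments. We omit them, and the results hold under either convention.

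## 5 Near-linear depth separation under memory constraints

**Theorem 1 (Main).** *Fix $\delta\in(0,1/2]$. For every $n\ge2$ there is a graph $G=(V,E)$ with $O(n)$ vertices, $O(n)$ edges and diameter at most four, such that the following hold for the class $\Phi_{\rm cut}$.*

1. *Consider a randomized node or broadcast protocol with $T$ rounds and $B$ bits. Suppose that on every input, with probability at least $\delta$, its output agrees with some MAP assignment on at least $(1/2+\delta)|V|$ vertices. Then*
$$T=\Omega\!\left(\frac{n}{B+\log n}\right).$$
*In particular, this holds for every node protocol that computes a MAP evaluator.*
2. *Some edge protocol with seven rounds and $O(1)$ bits computes a MAP evaluator. Each of its updates $f_{t,e}$ takes $O(|M_G(e)|)$ time.*

*The implied constants depend only on $\delta$.*

The threshold $1/2$ is sharp. The complement of a MAP assignment is again a MAP assignment, so every output agrees with one of them on half of the vertices.

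The idea of the construction is as follows. Two gadgets encode sets $X,Y\subseteq\{0,1\}^k$, where $k\approx\log n$. They are joined by $k$ long paths, on which every MAP assignment spells out an element of $X\cap Y$ if there is one. A single hub adjacent to all vertices would make this easy, since it could read both sets and announce the $k$-bit answer. We therefore use two hubs, each covering half of the graph, and connect them by about $n$ paths of length two. Edge processors can send different data along each of these short paths. A node processor at a hub must send the same $B$ bits along all of them.

**The graph.** Put $k=\lceil\log n\rceil$, $N=2^k$ and $L=\lceil 20N/(\delta k)\rceil$.

A *selector* has *ports* $p_1,\dots,p_k$, and two adjacent vertices $y_u,\bar y_u$ for every binary string $u$ of length at most $k$, including the empty string $\varepsilon$. For each $j\in[k]$ and each $u$ of length $j-1$, it also contains the two triangles
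$$\{\bar y_u,\ y_{u0},\ p_j\}\qquad\text{and}\qquad\{y_u,\ \bar y_{u1},\ p_j\}.\tag{1}$$
These triangles are edge-disjoint, and deleting the ports leaves a tree. Triangles serve as not-all-equal constraints, as in the textbook reduction to max-cut (Papadimitriou, 1994).

The graph $G$ has four parts:

- Two selectors, with vertex sets $V_0$ and $V_{2L}$.
- For each $j\in[k]$, a *wire*: a path with $2L$ edges between the two copies of $p_j$. For $0<i<2L$, the *column* $V_i$ consists of the $i$-th interior vertex of each wire.
- A hub $h$ joined to all of $V_0,\dots,V_L$, and a hub $h'$ joined to all of $V_{L+1},\dots,V_{2L}$.
- A set $W$ of $N$ *relays*, each joined to both hubs.

Port $p_j$ has degree $2^{j+1}+2$, and every vertex other than a port or hub has degree at most six. Hence we can give each edge an *owner*, an endpoint that is not a hub, so that no vertex owns more than six edges. The graph has $O(N)$ vertices and edges, and diameter at most four.

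**Lower bound for node protocols:** We first show that, for $L$ rounds, only the states of the two hubs carry information between the selectors.

**Lemma 2.** *Suppose the vertices of a graph are partitioned as $\{h,h'\}\cup W\cup V_0\cup\dots\cup V_{2L}$, where:*

1. *all neighbors of $W$ lie in $W\cup\{h,h'\}$;*
2. *no edge joins $V_i$ to $V_j$ when $|i-j|>1$;*
3. *$h$ has no neighbor in $V_i$ for $i>L$, and $h'$ has no neighbor in $V_i$ for $i<L$.*

*Let Alice hold the inputs on the edges from $h$ to $V_0$, let Bob hold those on the edges from $h'$ to $V_{2L}$, and let both know all other inputs. For any broadcast protocol with $B$ bits and $T\le L$ rounds, they can exchange $2TB$ bits so that Alice learns the outputs on $V_0,\dots,V_L$ and Bob learns those on $V_L,\dots,V_{2L}$.*

*Proof.* Define
$$A_t=\{h,h'\}\cup W\cup\bigcup_{i\le 2L-t}V_i,\qquad A'_t=\{h,h'\}\cup W\cup\bigcup_{i\ge t}V_i.$$
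We maintain that after step $t$, Alice knows all states on $A_t$ through round $t$, and Bob knows the same on $A'_t$. This is trivial for $t=0$.

Let $1\le t\le L$ and $v\in A_t\setminus\{h'\}$. The three conditions give $N_G(v)\subseteq A_{t-1}$, and $v$ meets none of Bob's private edges. So Alice can compute $P_t(v)$. Likewise, Bob can compute $P_t$ on $A'_t\setminus\{h\}$. They exchange $P_t(h)$ and $P_t(h')$, which restores the invariant at a cost of $2B$ bits. Since $T\le L$, the sets $A_T$ and $A'_T$ contain the required vertices. ∎

**Remark 2 (The light-cone method stops at $\sqrt n$).** Lemma 2 of Rohatgi et al. removes a set $K$, fixes the inputs near a set $S$, and bounds $TB|K|$ below by the logarithm of the number of possible outputs on $S$. One of the first $T$ distance layers around $S$ in $G-K$ has at most $|V|/T$ vertices. For the lexicographically first MAP evaluator, the labels on that layer and on $K$ determine the labels on $S$. So on any graph, that lemma gives at best $TB\ge1+|V|/T$.

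We now define the hard inputs. For $X,Y\subseteq\{0,1\}^k$, the active edges of $I_{X,Y}$ are:

- all selector edges, all wire edges, and the two edges at one fixed relay;
- in the first selector, $\{h,y_\varepsilon\}$ and the edges $\{h,\bar y_u\}$ with $u\in\{0,1\}^k\setminus X$;
- in the second selector, $\{h',y_\varepsilon\}$ and the edges $\{h',\bar y_u\}$ with $u\in\{0,1\}^k\setminus Y$.

**Claim 3.** *Suppose $X\cap Y\neq\emptyset$. For every MAP assignment $x$ of $I_{X,Y}$ there is $z\in X\cap Y$ such that, on each column, $x$ equals $z$ or its complement.*

*Proof.* A triangle in (1) contributes energy three if it is monochromatic and one otherwise. Call an assignment *perfect* if no triangle in (1) is monochromatic and every active edge outside these triangles is cut. If a perfect assignment exists, then the MAP assignments are exactly the perfect ones. Below we identify a vertex with its label.

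To construct a perfect assignment, take $z\in X\cap Y$. Label the hubs $0$ and the relays $1$. Label both sets of ports by $z$ and alternate along the wires, which have even length. In each selector, set $y_u=1$ exactly when $u$ is a prefix of $z$, and set $\bar y_u=1-y_u$. Every active edge outside the triangles is cut. It remains to check the two triangles at a string $u$ of length $j-1$.

- If $u$ is not a prefix of $z$, their labels are $(1,0,z_j)$ and $(0,1,z_j)$.
- If $u$ is a prefix and $z_j=0$, they are $(0,1,0)$ and $(1,1,0)$.
- If $u$ is a prefix and $z_j=1$, they are $(0,0,1)$ and $(1,0,1)$.

So the assignment is perfect.

Now take any perfect assignment. After complementing it if necessary, $h=0$. The active relay forces $h'=0$, so $y_\varepsilon=1$ in both selectors. The wires force both sets of ports to carry one string $z$, and every column to carry $z$ or its complement.

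Suppose $y_u=1$ with $|u|=j-1$. If $z_j=0$, the first triangle in (1) forces $y_{u0}=1$. If $z_j=1$, the second forces $\bar y_{u1}=0$ and hence $y_{u1}=1$. By induction, $y_z=1$ and $\bar y_z=0$ in both selectors. The hub edges at the two copies of $\bar y_z$ are therefore uncut, so they must be inactive. This means $z\in X\cap Y$. ∎

We use the set-disjointness theorem of Kalyanasundaram and Schnitger (1992) and Razborov (1992): deciding with error at most $1/3$ whether two subsets of an $N$-element set intersect requires $\Omega(N)$ bits of communication, even with shared randomness.

**Claim 4.** *Fix $\gamma\in(0,1/2]$ and let $U$ be a nonempty union of columns. Suppose that on every input $I_{X,Y}$, with probability at least $\gamma$, a randomized broadcast protocol agrees with some MAP assignment on a $1/2+\gamma$ fraction of $U$. Then $T=\Omega_\gamma(N/(B+k))$.*

*Proof.* Since $L\ge N/k$ and $T\ge1$, we may assume that $T\le L$ and that $N$ is large. Given $X$ and $Y$, Alice and Bob perform the following trial.

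1. They sample the protocol with shared randomness and simulate it on $I_{X,Y}$ by Lemma 2.
2. They choose a uniformly random column of $U$. A player who knows its outputs announces them, as a string $\hat z\in\{0,1\}^k$.
3. Let $R$ be the set of strings within Hamming distance $(1-\gamma)k/2$ of $\hat z$ or of its complement. Alice sends the $|R|$ membership bits of $X$ on $R$. Bob announces whether $X\cap Y\cap R$ is nonempty.

Hoeffding's inequality gives $|R|\le2Ne^{-\gamma^2k/2}=o(N)$. A trial therefore costs $2TB+o(N)$ bits. It never reports an intersection when the sets are disjoint.

Suppose the sets intersect. Condition on the event that the output has the promised agreement with a MAP assignment $x$, and take $z$ from Claim 3. Let $\pi$ be the fraction of columns of $U$ on which the agreement is at least $1/2+\gamma/2$. Then $1/2+\gamma\le\pi+1/2+\gamma/2$, so $\pi\ge\gamma/2$. If such a column is chosen, then $z\in R$. Hence a trial finds an intersection with probability at least $\gamma^2/2$.

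Running $\lceil4/\gamma^2\rceil$ independent trials decides disjointness with error at most $e^{-2}<1/3$. It follows that $\lceil4/\gamma^2\rceil(2TB+o(N))=\Omega(N)$, and so $TB=\Omega_\gamma(N)$. ∎

**Upper bound for edge protocols:** The relays let the two halves of the graph exchange all of their data at once.

**Lemma 5.** *Let $h,h'$ be vertices with $\Omega(|E|)$ common neighbors, and suppose every other vertex is adjacent to $h$ or $h'$. Suppose also that each edge is owned by an endpoint outside $\{h,h'\}$, with $O(1)$ edges per owner. Then after four rounds of an edge protocol with $O(1)$ bits, the edges at $h$ jointly hold the entire input, and so do the edges at $h'$.*

*Proof.* In round 1, each edge stores its input. In round 2, for each vertex $v\notin\{h,h'\}$, one edge from $v$ to a hub copies the inputs of the edges that $v$ owns. Every input is now held at one of the hubs.

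In round 3, the edges $\{h,w\}$ to the common neighbors $w$ divide the inputs held at $h$ evenly among themselves. The edges $\{h',w\}$ do the same at $h'$. Each receives $O(1)$ bits. In round 4, the adjacent edges $\{h,w\}$ and $\{h',w\}$ each append the other's share. ∎

In a fifth round, every hub edge could already evaluate a fixed MAP evaluator. Linear-time updates take more care, because the protocol must handle all inputs and the selectors share $k$ variables. We spread the work over the relay edges, using a compressed form of the dynamic programming tables. The proof is in Appendix A.

**Lemma 6.** *On $G$, after the four rounds of Lemma 5, three more rounds suffice for every hub edge to hold the labels of its endpoints in one common MAP assignment. These rounds use only hub edges, $O(1)$ bits per edge, and $O(N)$ time per update.*

*Proof of Theorem 1.* The columns contain $(2L-1)k\ge20N/\delta$ vertices. The number of other vertices is
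$$2(4N-2+k)+N+2\le10N\le\delta|V|/2.$$
So agreement on $(1/2+\delta)|V|$ vertices implies agreement on a $1/2+\delta/2$ fraction of the column vertices. Part 1 follows from Claim 4, with $\gamma=\delta/2$ and $U$ the union of all columns.

For Part 2, apply Lemmas 5 and 6, and let each vertex read its label from an incident hub edge. Updates in the first four rounds copy $O(1)$ bits. Later updates take $O(N)$ time, and every hub edge $e$ has $|M_G(e)|\ge N$. ∎

## 6 Near-linear depth separation under memory and symmetry constraints

The protocol above gives different instructions to different edges. We now remove this feature without weakening the depth bound for exact inference.

**Theorem 7.** *For every $n\ge2$ there is a graph $G^+$ with $O(n)$ vertices and edges such that the following hold for $\Phi_{\rm cut}$.*

1. *Every randomized node or broadcast protocol with $B$ bits that outputs a MAP assignment with probability at least $1/2$ on each input needs $\Omega(n/(B+\log n))$ rounds.*
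2. *Some symmetric edge protocol with $O(1)$ rounds and $O(\log n)$ bits computes a MAP evaluator.*

We make no claim about the running time of the updates in this theorem.

The plan is to let each vertex read a unique name from the topology. The structure that provides names must have linear size and must not create shortcuts along the wires. Both are possible because a column has about $\log n$ vertices, enough to record its own index with $O(1)$ bits per vertex.

**Adding names to the graph.** Start from $G$ with $\delta=1/2$. Call $W,V_0,\dots,V_{2L}$ the *blocks*, and give them distinct indices of $\ell=\lceil\log(2L+2)\rceil=O(k)$ bits. Every block has at least $k$ vertices. Modify each block as follows.

1. Pad it with new vertices to size $s(s+1)/2$, the least triangular number that is at least both $\ell$ and its current size. Call its vertices *members*, and index them by the pairs $(i,j)$ with $1\le j\le i\le s$.
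2. Add *markers* $r_1,\dots,r_s$ and $r'_1,\dots,r'_s$. Join member $(i,j)$ to $r_i$ and $r'_j$. Add a *leader* joined to all members.
3. Give each member a bit, so that in lexicographic order the bits spell the block's index followed by zeros.
4. Join all new vertices to $h$ if the block is one of $W,V_0,\dots,V_L$, and to $h'$ otherwise.

The resulting graph $G'$ has size $O(n)$ and minimum degree at least two. Its vertices have seven *types*: the two hubs, leaders, the two kinds of marker, and members with bit $0$ or $1$. Obtain $G^+$ by attaching a pendant path with $\theta$ edges to every vertex of type $\theta\in[7]$. The types and bits are only used to describe $G^+$, and are not given to the protocol.

Recall color refinement: $\chi_0$ is constant, and $\chi_{t+1}(v)$ consists of $\chi_t(v)$ together with the multiset of the colors $\chi_t$ of its neighbors.

**Claim 8.** *There is an absolute constant $t_0$ such that $\chi_{t_0}$ is injective on $G^+$.*

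*Proof.* Each of the following steps takes $O(1)$ rounds of refinement. The vertices of $G'$ are recognized as those of degree at least three. Each pendant vertex learns its distance from the free end of its path, so each vertex of $G'$ learns its type.

Marker $r_i$ has $i$ neighboring members, marker $r'_j$ has $s-j+1$, and the leader has $s(s+1)/2$. From these three numbers, each member learns its position $(i,j)$. The leader then sees the bit at every position and learns the block's index. This index passes to the members and then to the markers.

All vertices of $G'$ now have distinct colors. Finally, each pendant vertex learns the color of the vertex from which its path hangs. ∎

**Claim 9.** *An edge protocol on $G^+$ with $T$ rounds and $B$ bits can be replaced by a symmetric one with $t_0+T$ rounds and $B+O(\log n)$ bits.*

*Proof.* For $t\le t_0$, we have edge $\{u,v\}$ hold the unordered pair of $\chi_t(u)$ and $\chi_t(v)$ after round $t$. The fixed graph has $O(n)$ colors in each round, so this takes $O(\log n)$ bits.

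For the update, it is enough to recover $\chi_{t+1}(u)$ from $S_u$. Suppose $\chi_i(u)$ is known for some $i\le t$, as it is for $i=0$. Truncate every pair in $S_u$ to its round-$i$ colors, and delete one copy of $\chi_i(u)$ from it. What remains is the multiset of neighboring colors, which gives $\chi_{i+1}(u)$. Repeating this reaches $\chi_{t+1}(u)$.

By Claim 8, after $t_0$ rounds each edge holds a unique name. It keeps the name as a prefix of its state. A common update function can now read the identity of $e$ from its state, sort the neighboring states by name, and apply $f_{t,e}$. The names in $S_v$ identify $v$, so the readout is symmetric too. ∎

*Proof of Theorem 7.* For Part 1, put each new vertex in the class of the block it was built on, and put the pendant paths of the hubs in $W$. This partition satisfies Lemma 2. Extend $I_{X,Y}$ by making all new edges inactive. MAP assignments of $G^+$ then restrict to MAP assignments of $G$, so the proof of Claim 4 applies to the original columns with $\gamma=1/2$.

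For Part 2, let members own their edges to markers and leaders, and let each new vertex of $G'$ own its hub edge. Lemma 5 then applies to $G'$. In one more round, all hub edges of $G'$ compute its lexicographically first MAP assignment. Seven further rounds extend the assignment by alternating labels along the pendant paths. This adds no energy, so it gives a MAP assignment of $G^+$. Now apply Claim 9. ∎

**Remark 3 (Logarithmic memory is necessary).** Consider a symmetric edge protocol with $O(1)$ rounds and $B'$ bits. As in the proof of Theorem 7 of Rohatgi et al., the state of $\{u,v\}$ can be recomputed from its input and the earlier values of $S_u$ and $S_v$. Storing these multisets as histograms gives a node protocol with $O(1)$ rounds and $O(2^{B'}\log n)$ bits. Part 1 therefore forces $B'\ge\log n-\log\log n-O(1)$ in Part 2.

## 7 Matching upper bounds

Proposition 3 of Rohatgi et al. turns a constant-round, constant-memory edge protocol on any graph with $O(n)$ edges into a node protocol with $T=O(1)$ and $B=O(n)$. So no separation of the form $TB=\omega(n)$ is possible. On uniformly sparse graphs, including theirs and ours, we can extend this to the whole tradeoff curve.

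**Proposition 10.** *Let a graph have $m$ edges, each owned by an endpoint, with at most $d$ edges per owner. Suppose an edge protocol with $T'$ rounds and $B'$ bits computes a function $g$. Then for every $B\ge8dB'$, a node protocol with $B$ bits computes $g$ in $O(T'(1+mB'/B))$ rounds.*

The idea is that a vertex of high degree can use its neighbors as storage. The proof is in Appendix B. Together with Theorem 1, it shows that the optimal node depth for MAP on $G$ is $\Theta(1+n/B)$ for $B\ge\log n$ and large $n$. In that range, no task on any uniformly sparse graph gives a larger separation.

For smaller $B$, one may ask whether a better graph would remove the logarithm. Claim 4 holds for broadcast protocols even when only one column has to answer. In that setting, no constant-diameter graph is harder than ours.

**Theorem 11.** *Fix $D$ and a finite potential class $\Phi$. Let a graph have at most $n$ edges and diameter at most $D$, and let $Q$ be a set of at most $\sqrt n$ vertices. For every $B\ge1$, there is a deterministic broadcast protocol with $B$ bits and*
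$$O\!\left(1+\frac n{B+\log n}\right)$$
*rounds whose outputs on $Q$ always agree with a MAP assignment.*

The proof, also in Appendix B, splits the graph along vertex cuts of size at most $\frac18\log n$. Across such a cut, a full table of conditional optima is cheap to send. Where no such cut exists, the input itself can be sent along $\Omega(\log n)$ disjoint paths.

## 8 Conclusions and future work

For MAP inference on sparse graphs, constant-size edge embeddings can replace node embeddings whose depth–memory product is linear in the size of the graph. Two questions remain. The first is whether constant-memory node protocols can be forced to take $\Omega(n)$ rounds. By Theorem 11, a proof on a constant-diameter graph would have to use the limit on private storage or the need for many outputs. The second concerns the potentials. Ours are repulsive and those of Rohatgi et al. are attractive, and we do not know whether attractive potentials allow a depth separation beyond $\sqrt n$.

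## References

- A. Abboud, K. Censor-Hillel, S. Khoury. Near-linear lower bounds for distributed distance computations, even in sparse networks. DISC 2016. arXiv:1605.05109.
- N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, A. Paz. Hardness of distributed optimization. PODC 2019. arXiv:1905.10284.
- P. Barceló, F. Jogl, A. Kozachinskiy, M. Lanzinger, S. Neumann, C. Rojas. Message passing on the edge: towards scalable and expressive GNNs. ICML 2026.
- K. Censor-Hillel, S. Khoury, A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. DISC 2017. arXiv:1705.05646.
- M. Cygan, P. Komosa, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh, M. Wahlström. Randomized contractions meet lean decompositions. *ACM Trans. Algorithms* 17, 2021. arXiv:1810.06864.
- A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, R. Wattenhofer. Distributed verification and hardness of distributed approximation. *SIAM J. Comput.* 41, 2012.
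- A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC 2014.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5, 1992.
- M. Langberg, S. Li, S. V. Mani Jayaraman, A. Rudra. Topology dependent bounds for FAQs. PODS 2019. arXiv:2003.05575.
- F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR 2020. arXiv:1907.03199.
- F. Marcoccia. Escaping oversquashing: addressable and support-aware global memory for message passing networks. arXiv:2608.02709, 2026.
- C. Papadimitriou. *Computational Complexity.* Addison-Wesley, 1994.
- D. Peleg, V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM J. Comput.* 30, 2000.
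- A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106, 1992.
- D. Rohatgi, T. Marwah, Z. C. Lipton, J. Lu, A. Moitra, A. Risteski. Towards characterizing the value of edge embeddings in Graph Neural Networks. ICML 2025. arXiv:2410.09867.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

## Appendix A: Omitted Proofs from Section 5

*Proof of Lemma 6.* The edges at the two hubs carry out the same deterministic computation, and keep their copies of the input throughout. We describe it at one hub.

Fix labels $\eta\in\{0,1\}^2$ for the hubs. All tables below are built for each of the four choices of $\eta$. If the two sets of ports carry $z,z'\in\{0,1\}^k$, the minimum energy is
$$\rho+F(z)+F'(z')+\sum_{j=1}^k w_j(z_j,z'_j).\tag{2}$$
Each term is the conditional minimum over one part of the edge set:

- $\rho$ covers the relay edges;
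- $F$ and $F'$ cover the edges inside $V_0\cup\{h\}$ and $V_{2L}\cup\{h'\}$;
- $w_j$ covers the edges that meet the interior of wire $j$.

Deleting the hubs and ports leaves a forest. So in $O(N)$ time, dynamic programming finds $\rho$, all the $w_j$, any single value of $F$ or $F'$, and an optimal completion of any given $(\eta,z,z')$. Let $H(z)$ be the minimum of (2) over $z'$.

*The tables $F'$ and $H$ have $O(N)$-bit codes.* Flipping port $j$ changes the energy of any assignment by at most its degree, which is at most $3\cdot2^j$. The same bound therefore holds for the change in $F'$ or $H$ when coordinate $j$ is flipped.

List $\{0,1\}^k$ in binary counting order, with coordinate $1$ least significant. Step $i$ flips the coordinates $1,\dots,\nu_i$ for some $\nu_i$, and $\sum_i\nu_i<2N$. The table changes at step $i$ by an integer of absolute value less than $6\cdot2^{\nu_i}$, which fits in $\nu_i+4$ bits. Encode the table by its first entry and these differences, in fields of fixed positions. The code has at most $6N+O(\log N)$ bits. Each bit is determined by at most two table entries, and the whole table can be decoded in $O(N)$ time.

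*Round 5.* The $N$ relay edges at the hub store the code of $F'$, with $O(1)$ bits each. Each edge evaluates $F'$ at $O(1)$ points, in $O(N)$ time.

*Round 6.* The same edges append the code of $H$. To evaluate one entry $H(z)$, an edge decodes $F'$, computes $\rho$, $F(z)$ and the $w_j$, and scans all $z'$ in counting order. Updating the sum in (2) at step $i$ takes $O(\nu_i)$ time, so the total is $O(N)$.

*Round 7.* Every hub edge decodes the tables and finds the first pair $(\eta,z)$ that minimizes $H$. One more scan finds the first minimizing $z'$ in (2). The edge completes the assignment by dynamic programming with a fixed tie-breaking rule, and stores the labels of its endpoints. This takes $O(N)$ time, and all hub edges obtain the same MAP assignment. ∎

## Appendix B: Omitted Proofs from Section 7

*Proof of Proposition 10.* The owner of an edge keeps four $B'$-bit registers for it: the current state, the next state, and one scratch register for each endpoint. Each vertex also has two windows of $q=\lfloor B/(4B')\rfloor$ words of $B'$ bits. The total is at most $4dB'+B/2\le B$ bits.

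A vertex $v$ can read the registers of all its edges in every round, because their owners lie in $N_G(v)$. It can write to $q$ of these registers per round by posting the values in its first window, from which the owners copy them one round later. The schedule depends only on the graph, so no addresses are needed.

To simulate one round, each vertex $u$ cycles through the current states of its edges in its second window, with period $\lceil\deg(u)/q\rceil$. Each edge $\{u,v\}$ is handled by one endpoint $v$ with $\deg(v)\ge\deg(u)$.

- If $\deg(u)\le q$, then $v$ sees all arguments of the update at once. It computes and writes the next states of such edges at the rate of $q$ per round.
- Vertex $v$ handles its other edges one at a time. It copies one period of $u$'s window into its $\deg(v)$ scratch registers, then computes and writes the next state. This takes $O(\deg(u)/q)$ rounds.

All vertices work in parallel, and no register has two writers. Vertex $v$ finishes within
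$$O\Big(1+\frac1q\sum_{u\in N_G(v)}\deg(u)\Big)=O(1+mB'/B)$$
rounds. The owners then replace the current states by the next states. After $T'$ such phases, each vertex $v$ evaluates $\tilde f_v$. ∎

For Theorem 11 we use the theorems of Menger and König and the two results below. A *separation* of a graph is a pair $(A,A')$ with $A\cup A'=V$ and no edge between $A\setminus A'$ and $A'\setminus A$. Its *order* is $|A\cap A'|$. An *adhesion* of a tree decomposition is the intersection of two adjacent bags.

**Unbreakable decompositions** (Cygan et al., 2021, Theorem 1.7 in the arXiv version). *For every graph and every $k$, there is a tree decomposition $(\mathcal T,\beta)$ with adhesions of size at most $k$ and the following property. For each bag $\beta(t)$, each $1\le i\le k$ and each separation $(A,A')$ of order at most $i$, one of $A\cap\beta(t)$ and $A'\cap\beta(t)$ has size at most $i$.*

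**Packet scheduling** (Leighton et al., 1994). *Suppose packets are given simple paths of length at most $\lambda$ in a directed network, with at most $c$ paths through any edge. Then they can be delivered in $O(c+\lambda)$ steps, with at most one packet crossing each edge per step.*

*Proof of Theorem 11.* Fix a breadth-first search (BFS) tree. Passing the whole input up and down this tree takes $O(1+n/B)$ rounds, after which every vertex can compute the same MAP assignment. This settles the case $B\ge\log n$. It remains to achieve $O(n/k)$ rounds with $B=1$, where $n$ is large and $k=\lfloor\frac18\log n\rfloor$. All decompositions and schedules below depend only on the graph and $Q$.

**Step 1: cutting the graph into pieces.** Take an unbreakable decomposition with parameter $k$, rooted at a nonempty bag. Charge each edge to a bag that contains it. Repeatedly mark a lowest node whose subtree carries more than $n/k$ charges, and remove those charges. At most $k$ nodes are marked. Add the root and close under lowest common ancestors, obtaining a set $M$ of $O(k)$ marked nodes. Each component $\tau$ of $\mathcal T-M$ was charged at most $n/k$ edges. It has one marked neighbor above it and at most one below it.

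Let $K=\bigcup_{t\in M}\beta(t)$. Partition the edges of the graph into *pieces* of two kinds:

- a single edge inside $K$, whose *scope* is its set of endpoints;
- all edges meeting a component $C$ of the graph with $K$ deleted, whose *scope* is the set of neighbors of $C$ in $K$.

Scopes are nonempty because the graph is connected. The bags that meet a component $C$ all lie in one $\tau$. So its piece has at most $n/k$ edges, and its scope lies in the one or two adhesions between $\tau$ and $M$.

In parallel, each $C$ collects the inputs of its piece at one vertex and sends them back out, pipelining along a spanning tree of $C$. This takes $O(n/k)$ rounds. Every vertex of $C$ repeats the outgoing data, so the scope learns it too. Each piece is now known to every vertex of its scope.

The *table* of a piece gives its minimum energy for each labeling of its scope. The sum of all tables is the minimum energy as a function of the labels on $K$.

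A *group* is a family of pieces whose scopes together contain at most $2k$ vertices. We can *publish* the sum of a group's tables by adding them up the BFS tree, with one designated contributor per piece, and sending the total back down. An entry is a sum of at most $n$ numbers from a fixed finite set, so it has an exact $O(\log n)$-bit description. Publishing one group takes $O(4^k\log n)=O(n^{1/4}\log n)$ rounds. We will publish only $(\log n)^{O(1)}$ groups.

For each of the $O(k)$ components $\tau$ with two marked neighbors, the pieces of the components $C$ lying in $\tau$ form a group, which we publish. Every other piece has its scope inside some $\beta(t)$ with $t\in M$. Assign it to one such $t$, and let $\psi_t$ be the sum of the tables assigned to $t$.

**Step 2: making each $\psi_t$ known to one vertex $c_t$.** A *$j$-fan* from a vertex $c$ to a set $Y$ consists of $j$ paths from $c$ to $Y\setminus\{c\}$ that share only $c$. There are two cases.

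*Case 1: no vertex has a $2k$-fan to $\beta(t)$.* In the union of the BFS paths from the root to $\beta(t)$, every vertex has fewer than $2k$ children. Hence $|\beta(t)|\le(2k)^{D+1}$.

For $u\in\beta(t)$, take the pieces assigned to $t$ whose scopes contain $u$. Form the bipartite graph that joins each of them to the other vertices of its scope. A matching of size $2k$ would give a $2k$-fan from $u$, using one path through each matched piece. By König's theorem, the bipartite graph therefore has a vertex cover of size less than $2k$.

Each piece in the cover is a group by itself. The remaining pieces form one group, since their scopes contain only $u$ and vertices of the cover. Letting $u$ vary and counting each piece once, we partition the pieces assigned to $t$ into at most $(2k)^{D+2}$ groups. Publishing them reveals $\psi_t$ to all vertices, and any vertex can serve as $c_t$.

*Case 2: some vertex $c_t$ has a $2k$-fan to $\beta(t)$.* We first show that $c_t$ has a $k$-fan to every $k$-element set $Y\subseteq\beta(t)\setminus\{c_t\}$. Otherwise, by Menger's theorem, some set $Z\not\ni c_t$ of size $i<k$ meets all paths from $c_t$ to $Y$. Connectivity gives $i\ge1$. Let $C_0$ be the component of $c_t$ after $Z$ is deleted. The separation $(V\setminus C_0,\ C_0\cup Z)$ has order $i$. Its first side contains $Y$, and its second side contains the ends of at least $2k-i$ paths of the fan. Both sides thus contain more than $i$ vertices of $\beta(t)$, contradicting unbreakability.

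Since the graph has at most $n$ edges, at least half of the paths in any $k$-fan have length at most $2n/k$. Call these paths *short*.

Call an edge *pending* if its piece is assigned to $t$, the scope of that piece omits $c_t$, and its input has not yet been given a route. Repeat the following while possible:

1. Choose $k$ pending edges with distinct representatives, each representative lying in the scope of its edge's piece.
2. Take a $k$-fan from $c_t$ to the representatives.
3. For each short path in the fan, route the corresponding input along it to $c_t$.

Each iteration gives routes to at least $k/2$ inputs, so there are at most $2n/k$ iterations over all $t$ together. In one iteration, each vertex is asked to transmit at most one input. Split each vertex into an entrance and an exit joined by a directed edge, and let crossing that edge represent a transmission by the vertex. The routes then have congestion and length $O(n/k)$. By packet scheduling, all routed inputs, for all $t$, are delivered in $O(n/k)$ rounds.

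When the iterations for $t$ stop, the bipartite graph between pending edges and the vertices of their scopes has no matching of size $k$. So it has a vertex cover of size less than $k$. Fewer than $k$ pieces contain an edge of the cover. Every other piece with a pending edge has its scope inside the cover. The pieces with pending edges therefore form at most $k$ groups, which we publish. Vertex $c_t$ knows all other pieces assigned to $t$ in full, so it knows $\psi_t$.

**Step 3: combining the tables.** Regard $M$ as a tree in which the parent of $t$ is its nearest marked proper ancestor $t'$. Let $\sigma_t$ be the first adhesion on the path from $t'$ to $t$ in $\mathcal T$, and let $\sigma_t=\emptyset$ at the root.

Because $M$ is closed under lowest common ancestors, the marked bags containing any given vertex form a subtree of $M$. Since $\sigma_t\subseteq\beta(t')$, the same is true of the enlarged bags $\beta(t)\cup\sigma_t$. The enlarged bag of $t$ meets that of its parent exactly in $\sigma_t$. If a component $\tau$ lies between $t'$ and $t$, its published table depends only on the enlarged bag of $t$, and $c_t$ adds it to $\psi_t$. Now $\sum_t\psi_t$ is the sum of all tables.

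Minimize this sum by the usual two passes of dynamic programming on $M$, sending announcements over the BFS tree. Going up, $c_t$ adds its children's tables to $\psi_t$, minimizes out the variables outside $\sigma_t$, and announces the resulting table of at most $2^k$ entries. Going down, $c_t$ chooses an optimal labeling of its enlarged bag consistent with the announced labels on $\sigma_t$, and announces the labels that its children need. These choices agree with one MAP assignment on $K$.

Finally, the vertices $c_t$ announce the labels on $Q\cap K$ and on the scope of every component $C$ that meets $Q$. This takes $O(k\sqrt n)$ rounds. Each vertex of $Q\cap C$ knows the piece of $C$, and outputs its label in the lexicographically first optimal extension to $C$. The outputs on $Q$ agree with a MAP assignment, and the total number of rounds is
$$O(n/k)+\sqrt n\,(\log n)^{O(1)}=O(n/\log n).\qquad∎$$
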